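# Playing Exactly Like FTRL, Privately: Thresholds Against Oblivious Optimizers in Repeated Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how private a learner can be while giving every oblivious optimizer, in every zero-sum game, exactly the expected reward that noiseless FTRL gives him. Privacy means pure $\epsilon$-differential privacy, and the learner is not told the game. For Multiplicative Weights with $m$ actions, horizon $T$ and step size $\eta\in[1/T,1]$, the least possible $\epsilon$ is $\eta\min\{m,\eta T\}$ up to a factor $O(\log^3T)$. It is $\Theta(\eta^2T)$ when $m\ge\eta T\ge\log^3T$.

We also show that every private FTRL learner, whatever its regularizer and data-independent noise, concedes $\Omega(\sqrt T+\min\{T,m/\epsilon,\sqrt{T/\epsilon}\})$ above the game value in some game. This is tight up to logarithms among learners whose mean play depends only on the round and the score differences.

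Finally, for fixed $m$ and $\eta=T^{-1/2}$, exact agreement with $\epsilon\le T^{-1/2+o(1)}$ forces the FTRL choice map to be infinitely differentiable. The converse holds for positive choice maps whose derivatives are bounded relative to the map.

## 1 Introduction

Su [2026] asks how privacy noise affects an optimizer who exploits a Multiplicative Weights Update (MWU) learner. For the tree-based learner of Agarwal and Singh [2017], that paper bounds the optimizer's reward above $T\,\mathrm{Val}(A)$ from both sides. Each bound is a noiseless bound weakened by privacy. The upper bound gains a noise term $D_{\mathcal D'}$. The $\Omega(\eta T)$ lower bound loses a factor $1-\rho$ and needs a noise-dependent step size. The paper also proposes an extension to other regularizers.

The most one could hope for is that all these losses vanish. We say that a learner *replicates* FTRL if no oblivious optimizer can tell the two apart by his expected reward. We determine when private replication is possible.

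The first result is a threshold for MWU. For $1/T\le\eta\le1$, the least privacy parameter $\epsilon^\star$ of a replicating learner satisfies

$$c\,\eta\min\{m,\eta T\}\;\le\;\epsilon^\star\;\le\;C\,\eta\min\{m\log^2T,\ \eta T+\log^3T\}$$

for universal constants $c,C>0$ (Theorems 2, 4 and 6). Above the threshold, every statement about an oblivious optimizer's reward against MWU holds unchanged for a private learner.

The second result limits every version of DP-FTRL. If an $\epsilon$-private learner's mean play depends only on the round and the cumulative score differences, then in some game an oblivious optimizer earns

$$T\,\mathrm{Val}(A)+\Omega\Big(\sqrt T+\min\big\{T,\ m/\epsilon,\ \sqrt{T/\epsilon}\big\}\Big).$$

This is tight for the class up to logarithms (Theorem 7). For $m=T$ and $\epsilon=T^{-1/2}$ the surplus is $\Omega(T^{3/4})$, whereas the learner of Asi et al. [2026] concedes only $\widetilde O(\sqrt T)$. Thus the DP-FTRL template is polynomially suboptimal.

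The third result concerns other regularizers, with $m$ fixed and $\eta=T^{-1/2}$. Privacy of one output bounds only first differences of the choice map. We show that privacy of the whole transcript bounds higher-order differences too. As a result, a single missing derivative of any order costs a power of $T$ in privacy (Theorem 9). For example, with two actions MWU can be replicated with $\epsilon=O(T^{-1/2}\log^2T)$. Euclidean FTRL needs $\epsilon\ge1/\log_2T$ for large $T$, even if it keeps probability at least $1/4$ on each action.

### 1.1 Preliminaries

**Repeated Zero-Sum Matrix Games.** Let $T,m\ge2$, and let $A\in[-1,1]^{n\times m}$ have value $\mathrm{Val}(A)=\max_{x\in\Delta_n}\min_{y\in\Delta_m}x^\top Ay$. In round $t$ the optimizer plays $x_t\in\Delta_n$, the learner plays $y_t\in\Delta_m$, and the learner pays $x_t^\top Ay_t$.

**The Learner.** The learner knows $m$ and $T$ but not $A$. She chooses $y_t$ using internal randomness and the earlier payoff vectors $g_s=-A^\top x_s$. Her score is $L_t=\sum_{s<t}g_s$. She is $\epsilon$-DP if changing one vector of any sequence in $([-1,1]^m)^T$ changes the probability of each event about $(y_1,\dots,y_T)$ by a factor of at most $e^\epsilon$.

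A regularizer is a proper, lower semicontinuous, strongly convex function $h:\Delta_m\to\mathbb R\cup\{+\infty\}$. Noiseless FTRL plays $Q_h(\eta L_t)$, where the choice map

$$Q_h(u)=\arg\max_{y\in\Delta_m}\{\langle u,y\rangle-h(y)\}$$

is continuous. MWU plays $p_t=\mathrm{softmax}(\eta L_t)$.

Let $H=\lceil\log_2T\rceil$. For $k\in[H]$, the dyadic intervals of rounds of length $2^{k-1}$ form *level $k$*. Each prefix $[t-1]$ is a disjoint union of at most one interval per level. The padded *Laplace tree* with scale $\lambda$ releases the prefix sums of a scalar stream in $[-1,1]$. It is $(2H/\lambda)$-DP, and each error is a sum of $H$ independent $\mathrm{Lap}(\lambda)$ variables [Dwork et al., 2010, Chan et al., 2011, Agarwal and Singh, 2017].

**The Optimizer.** The optimizer is *oblivious*: he knows the game and the learner's rule, and fixes $(x_t)$ in advance. His reward is $\mathbb E\sum_tx_t^\top Ay_t$. His *surplus* is the reward minus $T\,\mathrm{Val}(A)$. Surplus is at most the learner's regret [Su, 2026, Proposition 1], so the standard regret bound for MWU gives

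$$\text{surplus against MWU}\le\frac{\log m}{\eta}+\frac{\eta T}{2}.\tag{1}$$

A learner *replicates* FTRL if the two give equal rewards in every game and for every optimizer sequence. Let $\epsilon^\star_h(m,\eta,T)$ be the infimum of those $\epsilon$ for which an $\epsilon$-DP learner does so.

## 2 Related Work

Assos et al. [2024] and Su and Vlatakis-Gkaragkounis [2026a] study surplus against noiseless learners. Su [2026] treats the Laplace tree. Su and Vlatakis-Gkaragkounis [2026b] treat general score noise and recover the $\Omega(\sqrt T)$ rate under conditions on the mean response. These works analyze a given learner, whereas our lower bounds range over private implementations.

For private experts under pure DP, Agarwal and Singh [2017] prove regret $\widetilde O(\sqrt T+m/\epsilon)$. They also observe that Gaussian tree noise can serve as the perturbation in Follow-the-Perturbed-Leader, which is the starting point of our Algorithm 1.

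Asi et al. [2023, 2024] and Li and Ye [2026] privatize the lazy MWU sampler of Geulen et al. [2010]. Their action distributions approximate those of MWU. Li and Ye reach regret $\widetilde O(\sqrt{T/\epsilon})$ for $\epsilon\le1$. The regret rates of our learners are therefore known, and the contribution of our upper bounds is exact replication at near-optimal privacy.

Asi et al. [2026] obtain the near-optimal regret $\widetilde O(\sqrt T+1/\epsilon)$ by a different method. Like our Algorithm 2, it runs trees only on a few sampled experts.

On the lower-bound side, Asi et al. [2024] prove a $T^{1/3}/\epsilon^{2/3}$ barrier for a class of low-switching learners under approximate DP. Jain et al. [2023] prove the rate $\min\{T,m/\epsilon,\sqrt{T/\epsilon}\}$, up to logarithms, for continually reporting a near-best coordinate. Theorems 6 and 7 use their idea of storing a secret early and reading it out piece by piece. A learner with small surplus need not report near-best coordinates, and the new step in Theorem 7 bridges this gap. We know of no earlier smoothness obstruction like Lemma 8.

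## 3 Results

We first restate replication as a condition on mean play.

**Proposition 1.** *A learner replicates FTRL if and only if $\mathbb E\,y_t=Q_h(\eta L_t)$ for every $t$ and every payoff sequence.*

*Proof.* The reward is $-\sum_t\langle g_t,\mathbb E\,y_t\rangle$, so the condition is sufficient.

Conversely, the game whose rows are all the sign vectors generates every payoff sequence. The rewards on $(g_1,\dots,g_t,0,\dots,0)$ and $(g_1,\dots,g_{t-1},0,\dots,0)$ differ by $-\langle g_t,\mathbb E\,y_t\rangle$. Replication therefore gives $\langle g_t,\mathbb E\,y_t-Q_h(\eta L_t)\rangle=0$. The second factor does not depend on $g_t$, so it vanishes. □

### 3.1 Upper Bound

MWU is the law of the leader after adding Gumbel noise. Our first learner splits that noise across the levels of the tree, using Rényi's [1953] representation of exponential order statistics. Below, an *exponential vector* has $m$ independent $\mathrm{Exp}(1)$ coordinates.

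> **Algorithm 1: Gumbel tree**
>
> When a level-$k$ interval $I$ ends, store $U_I=\eta\sum_{s\in I}g_s+E_I/k$, where $E_I$ is a fresh exponential vector.
>
> In round $t$:
> 1. Sum the $U_I$ over the dyadic decomposition of $[t-1]$.
> 2. For each unused level $k\in[H]$, add $1/k$ times a fresh exponential vector.
> 3. From each coordinate $i$ subtract $\log V_i$, with fresh independent $V_i\sim\mathrm{Gamma}(H+1,1)$.
> 4. Play the action with the largest coordinate.

**Theorem 2.** *Algorithm 1 replicates MWU and is $2\eta mH(H+1)$-DP.*

*Proof.* In round $t$ the learner maximizes $\eta L_{t,i}+G_i$. The $G_i$ are independent copies of $G=\sum_{k\le H}E_k/k-\log V$, with $E_k\sim\mathrm{Exp}(1)$. For $s>-1$,

$$\mathbb E\,e^{-sG}=\prod_{k=1}^H\frac{k}{k+s}\cdot\frac{\Gamma(H+1+s)}{H!}=\Gamma(1+s).$$

Hence $G$ is standard Gumbel and the action has law $p_t$. Proposition 1 gives replication.

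The noise is one-sided, so the vectors $U_I$ are not themselves private. However, the actions depend on each $U_I$ only modulo the all-ones vector $\mathbf 1$. For an exponential vector $E$, put $z=(E-E_m\mathbf 1)/k$. The density of $(z_1,\dots,z_{m-1})$ is

$$\int_{-\min_jz_j}^\infty k^me^{-k\sum_i(z_i+u)}\,du=\frac{k^{m-1}}{m}\exp\Big(-k\sum_{i=1}^m\big(z_i-\min_jz_j\big)\Big).$$

Changing one payoff vector translates $U_I$ by a vector whose coordinates differ from one another by at most $4\eta$. The log-density therefore changes by at most $4\eta mk$. At most one interval per level is affected, and summing over $k\le H$ proves the claim. □

To remove the dependence on $m$, we need a way to make a nearly replicating learner exact. The following rule has the form of proportional imitation [Schlag, 1998].

**Lemma 3.** *Suppose an $\epsilon$-DP learner plays pure actions with positive laws $p'_t$. Let $q_t\in\Delta_m$ be functions of $g_1,\dots,g_{t-1}$ such that always $|q_{t,i}/p'_{t,i}-1|\le\kappa\le1/4$. Then some $(2\epsilon+5\kappa T)$-DP learner has action laws exactly $q_t$.*

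*Proof.* Run two independent copies, with actions $a_t$ and $a'_t$, and put $\rho_t(i)=q_{t,i}/p'_{t,i}$. Play $a_t$ with probability $\frac12(1+\rho_t(a_t)-\rho_t(a'_t))$, and otherwise play $a'_t$.

We have $\mathbb E\rho_t(a'_t)=1$. By symmetry, action $i$ is played with probability $2p'_{t,i}\cdot\frac12\rho_t(i)=q_{t,i}$.

The two transcripts are jointly $2\epsilon$-DP. Given them, the $T$ coins are independent, with biases in $[\frac12-\kappa,\frac12+\kappa]$ on every input. They add privacy loss at most $T\log\frac{1+2\kappa}{1-2\kappa}\le5\kappa T$. □

The second learner uses rejection sampling and reuses its proposals throughout a block. The numbers of proposals in different blocks are coupled so that their sum is always small.

> **Algorithm 2: Block sampler**
>
> Split the rounds into blocks $b=1,\dots,K$ of length $\lceil1/(10\eta)\rceil$, the last possibly shorter. Put $N=2H+1$. Draw $U$ uniformly from $[2^{N-1}]$, and set
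> $$N_b=1+\max\{0\le j\le N-1:\ 2^j\text{ divides }b+U\}.$$
> In the first round $t_b$ of block $b$, draw $i_1,\dots,i_{N_b}$ independently from $p_{t_b}$. For each $j$, start a separate Laplace tree with $\lambda=1/(60\eta H)$ on the payoffs of $i_j$ within the block.
>
> In round $t$ of the block:
> 1. Let $\widetilde S_j$ be the $j$th tree's estimate of $(L_t-L_{t_b})_{i_j}$. Let $\hat r_j$ be $\frac34e^{\eta\widetilde S_j}$ clipped to $[\frac12,1]$.
> 2. For $j<N_b$, accept $i_j$ with probability $2\hat r_j-1$. Always accept $i_{N_b}$.
> 3. Play the first accepted proposal.

**Theorem 4.** *For $1/T\le\eta\le1$ and every $m$, MWU is replicated by an $\epsilon$-DP learner with $\epsilon\le160\eta^2T+O(\eta H^3)$.*

*Proof.* We first bound the privacy loss of Algorithm 2. Condition on $U$. We have $K\le10\eta T+1$ and

$$\sum_bN_b=\sum_{j=0}^{N-1}\#\{b:2^j\mid b+U\}\le2K+N.$$

Changing one payoff vector changes the probability of each proposal by a factor of at most $e^{4\eta}$. Given the proposals, it affects at most $N$ trees, each of which is $120\eta H^2$-DP. The total loss is at most $80\eta^2T+O(\eta H^3)$.

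Next fix a round $t$ in block $b$. Put $S=L_t-L_{t_b}$, so that $\eta\|S\|_\infty\le0.1$. Since $\mathbb P(N_b>j)=2^{-j}$ for $j<N$, we may view $N_b$ as the time of the first head in fair coin tosses, with toss $N$ forced to be a head. The action therefore has the law of rejection sampling with $N$ independent proposals. Proposal $j<N$ is accepted with probability $\frac12+\frac12(2\hat r_j-1)=\hat r_j$, and the last is always accepted.

Put $r_i=\mathbb E[\hat r_j\mid i_j=i]\ge\frac12$, $\bar r=\sum_ip_{t_b,i}r_i$, and $\beta=(1-\bar r)^{N-1}\le T^{-2}$. The action has law

$$p'_{t,i}=p_{t_b,i}\big((1-\beta)r_i/\bar r+\beta\big).\tag{2}$$

A tree error $Z$ satisfies $\mathbb E\,e^{Z/(2\lambda)}=(4/3)^H$. Hence

$$\mathbb P(\eta|Z|>0.1)\le2(4/3)^He^{-3H}\le T^{-2}.$$

Outside this event no clipping occurs. So $r_i=\mu e^{\eta S_i}(1+O(T^{-2}))$, where $\mu=\frac34\mathbb E[e^{\eta Z};\,\eta|Z|\le0.1]$ does not depend on $i$.

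Now $p_{t,i}$ is proportional to $p_{t_b,i}e^{\eta S_i}$, and $p_{t_b,i}\le e^{0.2}p_{t,i}$. Thus (2) gives $p'_{t,i}=p_{t,i}(1+O(T^{-2}))$, with a universal constant.

For $T$ above a universal constant, apply Lemma 3. It doubles the privacy loss and adds $O(1/T)=O(\eta)$. For smaller $T$, sample independently from each $p_t$, at cost $4\eta T=O(\eta)$. □

**Remark 1.** For these learners, the surplus bound (1) holds with no term $D_{\mathcal D'}$. Theorem 4 of Su [2026] holds with $\rho=R_\rho=0$. The $\Omega(1/\eta)$ bound of Su and Vlatakis-Gkaragkounis [2026a] also holds under its original hypotheses.

### 3.2 Lower Bound

Both theorems of this subsection use a standard packing argument, in the style of Hardt and Talwar [2010].

**Lemma 5.** *Let $v$ be uniform on $\{0,1\}^K$. Run an $\epsilon$-DP learner on a payoff sequence that depends on $v$ only in its first $\tau$ rounds, and compute a guess $\hat v$ from her outputs. Both steps may use shared randomness independent of $v$. If $\mathbb P(\hat v_k=v_k)\ge3/4$ for all $k$, then $\epsilon\tau\ge K/8$.*

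*Proof.* Let $X=\#\{k:\hat v_k=v_k\}-K/2$. By group privacy, the joint law of $(v,\hat v)$ is at most $e^{\epsilon\tau}$ times a law under which $v$ is uniform and independent of $\hat v$. By Jensen's inequality,

$$e^{K/4}\le\mathbb E\,e^X\le e^{\epsilon\tau}\cosh(1/2)^K\le e^{\epsilon\tau+K/8}.\qquad\square$$

**Theorem 6.** *Let $1/T\le\eta\le1$. Every $\epsilon$-DP learner that replicates MWU has*

$$\epsilon\ge\frac{\eta\min\{m,\eta T\}}{2304}.$$

*If $\eta T\ge24$, the same bound holds when $\mathbb E\,y_t$ is only required to stay within total variation distance $1/6$ of $p_t$.*

*Proof.* Suppose first that $\eta T<24$. The inputs $g_1=\pm(1,-1,\dots,-1)$ give values of $p_{2,1}$ whose ratio is at least $e^{2\eta}$. Hence $\epsilon\ge2\eta$, which suffices.

Otherwise put $\tau=\lceil5/\eta\rceil\le6/\eta$ and $K=\min\{\lfloor m/2\rfloor,\lfloor T/(4\tau)\rfloor\}$. Then $K\ge1$ and $K\ge\min\{m,\eta T\}/48$. Divide the actions into nonempty groups $G_{l,0},G_{l,1}$, for $l\in[K]$, with sizes within a factor two of one another. Call $G_{l,0}\cup G_{l,1}$ *pair $l$*. Use the following payoffs.

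1. For $\tau$ rounds, each $G_{l,1-v_l}$ receives $-1$ and each $G_{l,v_l}$ receives $0$.
2. For $K\tau$ rounds, pair $l$ receives $-l/K$.
3. Phases $k=1,\dots,K$ follow, each of $\tau$ rounds. In phase $k$, pairs $l\ge k$ receive $+1$ and the others receive $-1$.

This takes $(2K+1)\tau<T$ rounds, and later payoffs are zero.

After phase $k$, actions in $G_{l,v_l}$ have score $-\tau|l-k|$, and actions in $G_{l,1-v_l}$ have $\tau$ less. With $w=e^{-\eta\tau}\le e^{-5}$, the MWU weight outside $G_{k,v_k}$ is at most

$$2\Big(w+\frac{4w}{1-w}\Big)<0.07$$

times the weight inside it.

In the round after phase $k$, sample an action from $y_t$. It lies in $G_{k,v_k}$ with probability at least $0.93-1/6>3/4$, and then it reveals $v_k$. Lemma 5 gives $\epsilon\ge K/(8\tau)$. □

We now drop the requirement of imitating MWU. Call a learner *score-based* if $\mathbb E\,y_t=F_t(L_t)$ for some maps $F_t$ that are invariant under adding multiples of $\mathbf 1$.

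This class contains every replicating learner. It also contains every learner $y_t=Q_{h_t}(\eta_t(L_t+Z_t))$ with predetermined $h_t,\eta_t$ and data-independent noise, however that noise is correlated.

**Theorem 7.** *Let $\Lambda=\min\{T,m/\epsilon,\sqrt{T/\epsilon}\}$. Against every $\epsilon$-DP score-based learner, some oblivious optimizer in some $2\times m$ game has surplus $\Omega(\sqrt T+\Lambda)$. Conversely, some $\epsilon$-DP score-based learner concedes $O((\sqrt T+\Lambda H^3)\log m)$ in every game.*

*Proof.* Let $R$ be the supremum of the surplus over $2\times m$ games and optimizer sequences.

*The term $\sqrt T$.* The games with rows $\pm e_1$ and with rows $\pm(\mathbf 1-e_1)$ both have value zero. Given signs $\xi_t$, generate $g_t=\xi_te_1$ in the first game and $g_t=\xi_t(e_1-\mathbf 1)$ in the second. By invariance, $f_t=\mathbb E\,y_{t,1}$ is the same in both. The larger of the two rewards is

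$$\max\Big\{0,\sum_t\xi_t\Big\}-\sum_t\xi_tf_t.$$

For uniform random signs the last sum has mean zero. Hence $R=\Omega(\sqrt T)$.

*The term $\Lambda$.* We may assume $\Lambda\ge32$. Put $\tau=\lfloor\Lambda/32\rfloor$ and $K=\lfloor8\epsilon\tau\rfloor+1$. Then

$$K\le\lfloor m/4\rfloor+1\le m/2,\qquad(2K+1)\tau\le16\epsilon\tau^2+3\tau\le T,\qquad\epsilon\tau<K/8.$$

Label $2K$ of the actions $(k,0),(k,1)$, for $k\in[K]$, and put $t_k=(2k-1)\tau+1$. Draw $s_1,\dots,s_K$ independently and uniformly from $\{0,\dots,\tau-1\}$. All payoffs are zero except the following.

1. In each of the first $\tau$ rounds, action $(k,1-v_k)$ receives $-s_k/\tau$, for every $k$.
2. Starting in round $t_k$, every action other than $(k,0),(k,1)$ receives $-1$ for $s_k$ rounds and then $+1$ for $s_k$ rounds.

Fix $k$, $v$ and $(s_l)_{l\ne k}$. Write $i=(k,v_k)$ and $w=\sum_{l\ne k}s_le_{(l,1-v_l)}$. The score in round $t_k+s_k$ is $-w-s_k(\mathbf 1-e_i)$. An action sampled from the learner's output in that round therefore differs from $i$ with probability

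$$\frac1\tau\sum_{s=0}^{\tau-1}\Big(1-F_{t_k+s}\big(-w-s(\mathbf 1-e_i)\big)_i\Big).\tag{3}$$

We bound (3) by reaching the same scores, in the same rounds, along another path. Consider the game with rows $w/(t_k-1)$ and $\mathbf 1-e_i$. Its entries lie in $[0,1]$ and its column $i$ is zero, so its value is zero.

Let the optimizer play the first row before round $t_k$ and the second row from then on. Every round gives him a nonnegative reward. His expected reward in round $t_k+s$ is exactly the $s$th summand in (3). Hence (3) is at most $R/\tau$.

If $R\le\tau/4$, each $v_k$ can be guessed with probability at least $3/4$, contradicting Lemma 5. Thus $R>\tau/4=\Omega(\Lambda)$.

*The converse.* Set $1/\eta=\sqrt T+C\Lambda H^3$ for a large constant $C$. If $1/\eta>T$, uniform play suffices, since surplus is at most $2T$. Otherwise $\Lambda<T$, which implies $\epsilon>1/T$ and $\Lambda\ge1/\epsilon$. Use Theorem 2 if $\Lambda=m/\epsilon$, and Theorem 4 if $\Lambda=\sqrt{T/\epsilon}$. In either case the learner is $\epsilon$-DP, and (1) bounds the surplus. □

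**Remark 2.** The privacy term $\widetilde O(1/\epsilon)$ in Remark 1 of Su [2026] must therefore be read with $m$ fixed. No choice of regularizer or data-independent noise makes its dependence on $m$ polylogarithmic. The optimizer who forces the term $\Lambda$ changes his action only once, in a game where the learner has a weakly dominant action.

### 3.3 Other Regularizers

Write $\nabla_df(L)=f(L+d)-f(L)$. The next lemma applies privacy once at each level of a random nested payoff sequence.

**Lemma 8.** *Suppose an $\epsilon$-DP learner satisfies $\mathbb E\,y_{t,i}=f(L_t)$ for some action $i$, all $t$ and all payoff sequences. Let $L,d\in\mathbb R^m$ with $d\ne0$, and put $\ell=\lceil\|d\|_\infty\rceil$. If integers $k\ge1$ and $b\ge2$ satisfy $\lceil\|L\|_\infty\rceil+4\ell b^k\le T$, then*

$$\big|\nabla_d^{k+1}f(L)\big|\le2^{k+1}\,\ell\epsilon\,\Big(\frac1b+\ell\epsilon\Big)^{k/2}.$$

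*Proof.* First move the score to $L$ in $\lceil\|L\|_\infty\rceil$ rounds. Take a complete $b$-ary tree of depth $k$ with root $o$, and give each node $u$ an independent uniform sign $\sigma_u$.

Traverse the tree depth first, spending $\ell$ rounds entering each node and $\ell$ rounds leaving it. If $\sigma_u=+1$, use payoff $d/\ell$ while entering $u$ and $-d/\ell$ while leaving. If $\sigma_u=-1$, use payoff zero in those rounds. There are at most $2b^k$ nodes, so the traversal fits in the horizon.

For a leaf $u$, let $X_u=y_{t,i}$, where $t$ is the first round of leaving $u$. For an internal node put

$$X_u=\frac1b\sum_{c\text{ child of }u}\sigma_cX_c.$$

At a leaf the score is $L+jd$, where $j$ counts the plus signs among the $k+1$ nodes on the path from the root. Therefore

$$\mathbb E[\sigma_oX_o]=2^{-k-1}\sum_{j=0}^{k+1}\binom{k+1}{j}(-1)^{k+1-j}f(L+jd)=2^{-k-1}\nabla_d^{k+1}f(L).\tag{4}$$

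Flipping $\sigma_u$ changes only $2\ell$ payoff vectors. Given the other signs, the two transcript densities $P_\pm$ have ratio within $e^{\pm2\ell\epsilon}$. So $|P_+-P_-|\le\tanh(\ell\epsilon)(P_++P_-)$. It follows that every bounded function $W$ of the transcript and the signs other than $\sigma_u$ satisfies

$$|\mathbb E[\sigma_uW]|\le\ell\epsilon\,\mathbb E|W|.\tag{5}$$

Each $X_c$ is a function of the transcript and the signs strictly below $c$. For distinct children $c,c'$ of $u$, apply (5) to $\sigma_c$ with $W=\sigma_{c'}X_cX_{c'}$. By Cauchy–Schwarz,

$$\mathbb E X_u^2\le\frac1{b^2}\Big(\sum_c\mathbb EX_c^2+\ell\epsilon\sum_{c\ne c'}\mathbb E|X_cX_{c'}|\Big)\le\Big(\frac1b+\ell\epsilon\Big)\max_c\mathbb EX_c^2.$$

Leaves have $X_u^2\le1$, so $\mathbb EX_o^2\le(1/b+\ell\epsilon)^k$. Apply (5) at the root with $W=X_o$, and use (4). □

For fixed $m$, define the *overhead exponent*

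$$\gamma(h)=\limsup_{T\to\infty}\frac{\log\big(\sqrt T\,\epsilon^\star_h(m,T^{-1/2},T)\big)}{\log T}.$$

Theorems 2 and 6 show that it is zero for MWU.

**Theorem 9.** *Let $r\ge1$ be an integer and write $Q=Q_h$.*

*(a) If $Q$ is not $C^r$, then $\gamma(h)\ge1/(4r-2)$.*

*(b) Suppose $Q$ is $C^r$ and positive. Suppose also that, for some $M$, $|\partial^\alpha Q_i|\le MQ_i$ everywhere for all $i$ and all $|\alpha|\le r$. Then $\gamma(h)\le3/(2r+2)$.*

*Proof of (a).* Suppose instead that $\max\{0,\gamma(h)\}<\beta<\beta'<1/(4r-2)$. For all large $T$ there is a replicating learner with $\epsilon=T^{\beta-1/2}$. Fix an integer $k\ge1/(\beta'-\beta)$.

For $z$ in a bounded set and small $u\ne0$, choose

$$T=\lfloor\|u\|_\infty^{-1/\beta'}\rfloor,\qquad L=\sqrt T\,z,\qquad d=\sqrt T\,u,\qquad b=\big\lfloor(T^{1/2+\beta'}/16)^{1/k}\big\rfloor.$$

Then $\ell\le2T^{1/2-\beta'}$. Consequently $4\ell b^k\le T/2$ and $\ell\epsilon\le2T^{\beta-\beta'}\le2/b\le1$. Lemma 8 gives, locally uniformly in $z$,

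$$|\nabla_u^{k+1}Q_i(z)|\le2^{k+1}(3/b)^{k/2}=O(\|u\|_\infty^s),\qquad s=\frac1{4\beta'}+\frac12>r.\tag{6}$$

A classical mollification argument turns (6) into differentiability. Let $\varphi$ be a smooth, compactly supported probability density. The terms $Q(z)$ cancel in

$$Q(z)-(-1)^{k+1}\int\nabla_{\delta w}^{k+1}Q(z)\,\varphi(w)\,dw.$$

So this expression equals $(Q*\psi_\delta)(z)$, where $\psi_\delta=\delta^{-m}\psi(\cdot/\delta)$ for a fixed smooth, compactly supported $\psi$. By (6), $Q-Q*\psi_\delta=O(\delta^s)$ locally uniformly. Moreover,

$$Q*\psi_\delta-Q*\psi_{2\delta}=(Q-Q*\psi_{2\delta})*\psi_\delta-(Q-Q*\psi_\delta)*\psi_{2\delta}.$$

Differentiating the outer kernels shows that all derivatives of this difference up to order $r$ are locally $O(\delta^{s-r})$. These bounds are summable over $\delta=2^{-j}$. Hence $Q$ is $C^r$, a contradiction.

*Proof of (b).* We use a truncated form of Laplace debiasing; see Calmon et al. [2025] for the single-release version. Constants may depend on $m,r,M$.

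Run Laplace trees on all coordinates with $\lambda=\theta/(\eta H)$, for a small $\theta>0$. This is $(2m\eta H^2/\theta)$-DP. Let $W$ be $\eta$ times the error vector in round $t$. For $x$ near zero,

$$\frac1{\mathbb E\,e^{\langle x,W\rangle}}=\prod_{j=1}^m\Big(1-\frac{\theta^2x_j^2}{H^2}\Big)^H=:\sum_\alpha c_\alpha x^\alpha,\qquad c_0=1,\quad|c_\alpha|\le\theta^{|\alpha|}.\tag{7}$$

Put $\widehat Q=\sum_{|\alpha|<r}c_\alpha\partial^\alpha Q$. Its coordinates sum to one, and they are positive for small $\theta$. Play an action sampled from $\widehat Q(z+W)$, where $z=\eta L_t$.

Expand each $\partial^\alpha Q_i(z+W)$ around $z$ through degree $r-1-|\alpha|$, and take expectations. By (7), the polynomial terms add up to $Q_i(z)$.

The first-derivative hypothesis gives $Q_i(z+w)\le e^{M\|w\|_1}Q_i(z)$. So the remainder for $\alpha$ is $O(\|W\|_1^{r-|\alpha|}e^{M\|W\|_1}Q_i(z))$. Since $\mathbb E\,e^{\|W\|_1/(2\theta)}\le3^m$, its mean is $O(\theta^{r-|\alpha|}Q_i(z))$ for small $\theta$. Therefore

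$$\mathbb E\,\widehat Q_i(z+W)=Q_i(z)(1+O(\theta^r)).$$

Lemma 3 now gives replication with $\epsilon=O(\eta H^2/\theta+T\theta^r)$. For $\eta=T^{-1/2}$, take $\theta=T^{-3/(2r+2)}$. □

## 4 Examples

We apply Section 3.3 to three kinds of regularizer, always with $\eta=T^{-1/2}$.

**Tsallis entropy and the log-barrier.** Let $h(y)=\sum_i\phi(y_i)$ with $\phi''(y)=y^{-1-a}$ and $0\le a\le1$. Differentiating the optimality conditions gives

$$\partial_jQ_i=Q_i^{1+a}\Big(\mathbf 1_{i=j}-\frac{Q_j^{1+a}}{\Sigma}\Big),\qquad\Sigma=\sum_lQ_l^{1+a}\ge m^{-a}.$$

By induction, every derivative of $Q_i$ is $Q_i$ times a polynomial in the bounded quantities $Q_l$, $Q_l^a$ and $1/\Sigma$. Theorem 9(b) applies for every $r$. For fixed $m$, these learners can therefore be replicated with $\epsilon\le T^{-1/2+o(1)}$.

**A small perturbation of entropy.** Take $m=2$. Add to the logistic function a small, compactly supported function that is $C^r$ but not $C^{r+1}$. The result is still an increasing Lipschitz bijection onto $(0,1)$. Integrating its inverse gives a strongly convex regularizer with this choice map. Theorem 9 gives

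$$\frac1{4r+2}\le\gamma(h)\le\frac3{2r+2}.$$

So arbitrarily small perturbations of MWU can turn its polylogarithmic overhead into a polynomial one.

**The Euclidean regularizer.** On the full simplex, replication is impossible for large $T$, because pure DP does not allow a probability to move from zero to a positive value. Forced exploration removes that obstacle, but the cost remains high.

**Proposition 10.** *Let $m=2$. Let $h(y)=\frac12\|y\|_2^2$ when $y_1,y_2\ge\frac14$, and $h(y)=+\infty$ otherwise. For all large $T$, $\epsilon_h^\star(2,T^{-1/2},T)\ge1/\log_2T$.*

*Proof.* At score $(s,0)$ with $s\le0$, the first action has probability $f=\frac14+\frac\eta2(s-s_0)_+$, where $s_0=-1/(2\eta)$. On the lattice $s_0+\mathbb Z$, the second difference of this expression is $\eta/2$ at $s_0-1$ and zero elsewhere.

Take $k=\lfloor\log_2T\rfloor-3$, $j=\lfloor(k-1)/2\rfloor$, $L=(s_0-1-j,0)$ and $d=e_1$. For large $T$,

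$$|\nabla_d^{k+1}f(L)|=\frac\eta2\binom{k-1}{j}=\Omega(\eta2^k/\sqrt k).$$

Lemma 8 applies with $b=2$ and $\ell=1$. It bounds the same quantity by $2^{k+1}2^{-k/2}\epsilon e^{k\epsilon}$. Since $2^{-k/2}\le4\eta$, we obtain $\epsilon e^{k\epsilon}=\Omega(k^{-1/2})$. For large $k$ this excludes $\epsilon\le1/k$. □

## 5 Future Directions

Two quantitative gaps remain. Outside the range $m\ge\eta T\ge\log^3T$, we determine the MWU threshold only up to logarithmic factors. The exponents in Theorem 9 agree only up to a constant factor, and we expect the lower bound to be the sharp one.

Our results concern pure DP and the expected rewards of oblivious optimizers. Equal mean play does not imply equal rewards when the optimizer reacts to the learner's actions. It would be interesting to find the replication threshold for such optimizers, and also under approximate DP.

## References

N. Agarwal and K. Singh. The price of differential privacy for online learning. *ICML*, 2017.

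H. Asi, V. Feldman, T. Koren, and K. Talwar. Private online prediction from experts: Separations and faster rates. *COLT*, 2023.

H. Asi, T. Koren, D. Liu, and K. Talwar. Private online learning via lazy algorithms. arXiv:2406.03620, 2024.

H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal, and K. Talwar. A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.

A. Assos, Y. Dagan, and C. Daskalakis. Maximizing utility in multi-agent environments by anticipating the behavior of other learners. arXiv:2407.04889, 2024.

F. Calmon, E. Du, C. Dwork, B. Finley, and G. Franguridi. Debiasing functions of private statistics in postprocessing. *FORC*, 2025.

T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Transactions on Information and System Security*, 14(3), 2011.

C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

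S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.

M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith. The price of differential privacy under continual observation. *ICML*, 2023.

B. Li and P. Ye. Private online prediction from experts with small losses. arXiv:2610.29575, 2026.

A. Rényi. On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*, 4, 1953.

K. H. Schlag. Why imitate, and if so, how? *Journal of Economic Theory*, 78(1), 1998.

Y. Su. Playing against a DP-FTRL learner in repeated zero-sum games. Manuscript, May 2026.

Y. Su and E.-V. Vlatakis-Gkaragkounis. No coin left behind: Maximizing strategic surplus against no-regret dynamics. arXiv:2604.05129, 2026a.

Y. Su and E.-V. Vlatakis-Gkaragkounis. Noise shapes the surplus: Strategic play against no-regret learners. arXiv:2610.36621, 2026b.
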